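# On Statistical Search with Constant Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract—**Statistical search replaces its basepoint whenever a trial point scores better on fresh noisy measurements. We ask when a constant number of measurements per comparison is enough, for purely random trial points and zero threshold. Suppose that the value of the functional at a random point has a continuous distribution, and that a better trial point wins with probability bounded away from zero. Then the search converges in probability to the minimum if and only if a randomly drawn basepoint has infinite expected lifetime. We also characterize when the noise-free rate is retained. For functionals with minimum zero and noise proportional to the functional, we give a sufficient integral test for convergence with probability one, an exact test for bounded functionals with exponential noise, and a sharp threshold under regular variation and a moment condition. For exact-fit least squares with $m$ parameters, Gaussian regressors and uniform trial points, $\lambda$ measurements per point give convergence in probability exactly when $\lambda\ge m$, the noise-free rate exactly when $\lambda\ge m+1$, and convergence with probability one exactly when $\lambda\ge m^2+2$.

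## Introduction

THE SIMPLEST way to minimize a functional $Q(w)$ from noisy measurements is to keep one basepoint, draw a random challenger, measure both, and retain the apparent winner. Devroye [1], extending Gurin [2], proved the convergence of this procedure for very general functionals by projecting it onto the values of $Q$. His first theorem allows a zero decision threshold, but in every random environment it makes the sample sizes tend to infinity [1, Remark 1.2]. The question studied here is: *in which environments can the sample sizes be held constant?*

Later work on noisy random search also relies on increasingly accurate averages [3]–[6]. This includes the recent almost sure convergence theorems and rates in [7], [8], which use $j+1$ measurements at the $j$th trial point. Methods with bounded samples usually store something else, such as visit counts [9] or earlier observations [10]. For evolution strategies, convergence without growing samples has been studied under multiplicative noise on spherical functions [11], and under noise that vanishes still faster at the optimum [12]. We know of no necessary and sufficient condition for the scheme of [1] in a general environment.

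The closest earlier work is in the physics of glasses. Barrat and Mézard [13] studied a chain with independent proposals, exponentially distributed energies and logistic acceptance. It loses its equilibrium at a critical temperature, and Bertin [14] found a second change of behavior at half that temperature. In our terms this is the case of exponential multiplicative noise and a power law for the values of $Q$. The two temperatures correspond to the boundaries for convergence in probability and with probability one.

Our main result, Theorem 1, allows the functional to be merely measurable and the noise law to vary from point to point. Under the two assumptions stated in the abstract, an explicit goal function, evaluated at the basepoint, stays within a tight error of a deterministic sequence. Exact criteria for convergence in probability and for the noise-free rate follow. Theorems 2–4 concern convergence with probability one, which can require much larger samples. Theorem 5 determines all three thresholds for least squares.

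## Problem Formulation

Let $W$ be a measurable space with a probability law $\gamma$, the basic law of trial points. A measurement at $w$ is a random variable $\zeta$ with mean $Q(w)$, whose law depends measurably on $w$. Fix integers $\lambda_B,\lambda_T\ge1$. The procedure is the following.

1) The first basepoint $w_0$ is drawn from $\gamma$.

2) A trial point $v_{j+1}$ is drawn from $\gamma$, independently of the past.

3) Fresh independent measurements are made, $\lambda_B$ at $w_j$ and $\lambda_T$ at $v_{j+1}$. Their averages are $\zeta_j$ and $\zeta^*_{j+1}$.

4) If $\zeta^*_{j+1}<\zeta_j$, then $w_{j+1}=v_{j+1}$. Otherwise $w_{j+1}=w_j$.

This is the scheme of [1] with $\alpha_j=1$, $\varepsilon_j=0$ and constant sample sizes. Write $a(w,v)$ for the probability that the trial point $v$ replaces the basepoint $w$.

*Remark 1:* Step 4) can be realized by drawing an independent uniform variable $u_{j+1}$ on $[0,1]$ and accepting when $u_{j+1}\le a(w_j,v_{j+1})$. Theorems 1, 2 and 4 use only the stated properties of $a$. They therefore also cover other fixed decision rules with those properties.

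## Notations and Definitions

Put $q_j=Q(w_j)$ and $F(y)=\gamma\{Q\le y\}$. As in [1], the minimum is
$$q_{\min}=\inf\{y:F(y)>0\},$$
but the value $-\infty$ is allowed. The basic conditions are

$$F\text{ is continuous},\tag{H1}$$

$$a(w,v)\ge c>0\quad\text{whenever }Q(v)<Q(w).\tag{H2}$$

*Remark 2:* Let $D$ be the error of $\zeta_j$ minus the error of $\zeta^*_{j+1}$. A better trial point is accepted whenever $D\ge0$. Hence (H2) holds in each of the following cases.

- The noise is additive with a fixed law, since $E\{D\}=0$.
- Each measurement is symmetric about its mean. Then $c=1/2$.
- At every $w$, the fourth central moment is at most $k_4\ge3$ times the squared variance. Then $c=1/(4k_4)$.

In the last case the moment inequality passes to sums of independent variables. If $D$ has standard deviation $\sigma>0$, Hölder's inequality gives
$$\sigma/\sqrt{k_4}\le E|D|=2E\{D^+\}\le2\sigma P\{D>0\}^{1/2}.$$

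Under (H1), the *rank* $r(w)=F(Q(w))$ of a random point is uniform on $(0,1)$. Write $r_j=r(w_j)$. Convergence of $q_j$ to $q_{\min}$ is equivalent to convergence of $r_j$ to zero. Since $w_n$ is one of $n+1$ random points,

$$P\{r_n\le t\}\le(n+1)t.\tag{1}$$

We say that the search has the *noise-free rate* if the sequence $nr_n$ is tight. By (1), this order cannot be improved.

## A Goal Function for the Noisy Search

The probability that the basepoint $w$ loses its next comparison is
$$G(w)=\int a(w,v)\,\gamma(dv),$$
so its expected lifetime is $1/G(w)$. Assume (H1) and (H2), and define

$$I(t)=\int_{\{r(w)>t\}}\frac{\gamma(dw)}{G(w)},\qquad 0\le t\le1.\tag{2}$$

Unlike the goal function of [1], this one depends on the noise. The value $I(0)$ is the expected lifetime of a randomly drawn basepoint. Because $c\,r(w)\le G(w)\le1$, the function $I$ is continuous and strictly decreasing on $(0,1]$, and

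$$I(s)-I(t)\le c^{-1}\log(t/s),\qquad 0<s\le t\le1.\tag{3}$$

The density $f_j$ of $w_j$ with respect to $\gamma$ satisfies $f_0=1$ and

$$f_{j+1}(w)=(1-G(w))f_j(w)+\int a(v,w)f_j(v)\,\gamma(dv).\tag{4}$$

The integral is at most one. By induction, $f_j\le\min\{j+1,1/G\}$. In particular,

$$P\{s<r_j\le t\}\le I(s)-I(t),\qquad 0\le s<t\le1.\tag{5}$$

Thus the search cannot converge if $I(0)$ is finite. The first theorem shows that this is the only obstruction.

## Theorems of Convergence

*Theorem 1:* Let (H1) and (H2) hold. For all $n\ge1$ and $x>0$,

$$P\{|I(r_n)-I(1/n)|>x\}\le\frac7c\,e^{-c^2x/2}.\tag{6}$$

Moreover:

a) $q_n\to q_{\min}$ in probability if and only if
$$\int\frac{\gamma(dw)}{G(w)}=\infty.\tag{7}$$

b) The search has the noise-free rate if and only if, for some $\rho>1$,
$$\liminf_{t\to0}\,[I(t)-I(\rho t)]>0.\tag{8}$$
In particular, it has this rate if $G/r$ is bounded.

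All proofs are in the Appendix.

*Remark 1.1:* Without noise, $G=r$ and $I(t)=\log(1/t)$, so (6) says that $\log(nr_n)$ is tight. The same statement thus survives in every environment satisfying (H1) and (H2), with $I$ in place of the logarithm and with constants depending only on $c$.

*Remark 1.2:* Suppose that $q_{\min}$ is finite and the noise is additive with a fixed nondegenerate law. For small $\delta>0$,
$$G\ge F(q_{\min}+\delta)P\{D>\delta\}>0$$
almost everywhere. Then (7) fails, and no constant sample sizes suffice.

We turn to convergence with probability one, in environments where the noise becomes small near the minimum. Assume that

$$q_{\min}=0\quad\text{and}\quad Q>0\text{ on }W,\tag{H3}$$

and that, for some $\kappa\ge1$ and $\theta>0$,

$$a(w,v)\le\kappa c\,\bigl(Q(w)/Q(v)\bigr)^\theta\quad\text{whenever }Q(v)>Q(w).\tag{H4}$$

Define the smoothed distribution function

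$$L(y)=\int\min\{1,(y/u)^\theta\}\,dF(u)\ \ge F(y).\tag{9}$$

*Theorem 2:* Let (H2)–(H4) hold. For every $y>0$,

$$\sum_{j\ge0}P\{q_j>y\}\le\frac{\theta L(y)^\kappa}{c\,y^\theta}\int_0^y\frac{s^{\theta-1}}{L(s)^{1+\kappa}}\,ds.\tag{10}$$

If the integral converges, then $q_j\to0$ with probability one.

*Corollary:* Let (H3) hold, and let $F(y)\ge by^h$ for small $y$, with $b,h>0$. Suppose that $\zeta=Q(w)\chi_w$, where $\chi_w>0$ has mean one and, for a constant $K$ and all $w$,
$$E\{e^{\chi_w/K}\}\le K,\qquad E\{\chi_w^{-1/K}\}\le K,\qquad \operatorname{Var}\chi_w\ge1/K.$$
There is a constant $C(K)$ such that $q_j\to0$ with probability one whenever $\lambda_B,\lambda_T\ge C(K)(1+h^2)$.

*Remark 2.1:* Only a lower bound on $F$ is needed, so $F$ may have atoms, gaps or a singular part. A Lipschitz functional with minimum zero on a convex body in $R^m$ satisfies the bound with $h=m$ when $\gamma$ is uniform. Theorem 5 shows that the order $h^2$ cannot be lowered.

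For exponential noise, an integral of the form appearing in (10) gives an exact test, again without any regularity of $F$.

*Theorem 3:* Let (H3) hold with $Q$ bounded. Let $\zeta=Q(w)\chi$ with $\chi$ standard exponential, and let $\lambda_B=\lambda_T=1$. Define $L$ by (9) with $\theta=1$. Then $P\{q_j\to0\}$ is one or zero according as
$$\int_0^1L(y)^{-2}\,dy$$
is finite or infinite.

For other noise laws, a sharp threshold can be found when $F$ is regular. Suppose that

$$a(w,v)=P\{Q(v)<R\,Q(w)\},\qquad R>0,\quad P\{R\ge1\}>0,\tag{H5}$$

for a fixed random variable $R$. This holds when $\zeta=Q(w)\chi$, where $\chi>0$ has mean one and a law independent of $w$. In that case $R$ is the ratio of the two averaged noise factors. Put $M(s)=E\{R^s\}$.

*Theorem 4:* Let (H1), (H3) and (H5) hold. Let $F$ be regularly varying at zero with index $h>0$, and let $M(s)<\infty$ for some $s>h$. Then the search has the noise-free rate. With

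$$\omega=hM'(h)/M(h),\tag{11}$$

the probability that $q_j\to0$ is one if $\omega<1$, and zero if $\omega>1$. It is also zero if $\omega=1$ and $F(y)=by^h$ for all small $y$.

*Remark 4.1:* Without noise, a replacement lowers $\log r_j$ by one on average. Near the minimum, noise cancels an amount $\omega$ of this gain. When $\omega>1$, the average replacement is a step backward, and the search leaves some neighborhood of the minimum infinitely often. It still has the noise-free rate at a fixed large time, because good basepoints last much longer than poor ones.

*Remark 4.2:* Additive noise with $q_{\min}=-\infty$ is treated by applying the theorem to $e^Q$, with $R=e^D$. For Gaussian noise of variance $\sigma^2$, and continuous $F$ with $F(y)\sim be^{hy}$ as $y\to-\infty$, one finds
$$\omega=h^2\sigma^2(\lambda_B^{-1}+\lambda_T^{-1}).$$

## A Least Squares Environment

Let $w^\circ\in R^m$ be the parameter of an exact linear model. A measurement is the squared prediction error
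$$\zeta=\langle\xi,w-w^\circ\rangle^2$$
at a fresh regressor $\xi\sim N(0,\Sigma)$, where $\Sigma$ is positive definite. Thus $Q(w)=(w-w^\circ)^T\Sigma(w-w^\circ)$. Let $\gamma$ be uniform on a bounded open set containing $w^\circ$.

*Theorem 5:* In this environment, with $\lambda_B=\lambda_T=\lambda$:

a) $q_n\to0$ in probability if and only if $\lambda\ge m$.

b) $n^{2/m}q_n$ is tight if and only if $\lambda\ge m+1$.

c) $q_n\to0$ with probability one if and only if $\lambda\ge m^2+2$. For smaller $\lambda$, the probability of convergence is zero.

*Remark 5.1:* For every $\lambda>m$, the ratio $G/r$ lies between two positive constants. So the order of magnitude of $G$, which decides convergence in probability, cannot decide convergence with probability one.

## The Accumulated Average Performance

Every iteration uses $\lambda_B+\lambda_T$ measurements, so the rates above also hold in terms of the total number of measurements.

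Let $Q$ be bounded. Under (H1) and (H2), the accumulated average $n^{-1}\sum_{j<n}q_j$ converges in the mean to $q_{\min}$ if and only if (7) holds. Sufficiency follows from Theorem 1. Necessity follows from (5), which is uniform in $j$.

Suppose next that (H2)–(H4) hold, that $F(y)\asymp y^h$ near zero, and that $\theta>(1+\kappa)h$. Then
$$L(y)=\theta\int_1^\infty F(yt)t^{-\theta-1}dt\asymp y^h,$$
and the right side of (10) is $O(y^{-h})$. Integrating $\min\{n,O(y^{-h})\}$ over the range of $Q$ gives

$$E\sum_{j<n}q_j=\begin{cases}O(1),&h<1,\\O(\log n),&h=1,\\O(n^{1-1/h}),&h>1.\end{cases}$$

These are the orders of noise-free random search. They concern the basepoints only, since the trial points continue to be drawn from $\gamma$.

## Conclusion

Under (H1) and (H2), whether constant sample sizes give convergence in probability is decided by the expected lifetime of a random basepoint. Convergence with probability one is more demanding. In least squares it raises the required sample size from $m$ to $m^2+2$.

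The following questions remain open.

1) We have not found a necessary and sufficient condition for convergence with probability one under (H1) and (H2) alone.

2) The framework of [1] admits an auxiliary generator of trial points. Our proofs use independent trial points, and it would be useful to know which generators preserve the results.

3) Condition (H2) fails in binary environments with minimum zero, because ties are frequent. A version of (6) for those environments remains to be found.

## Appendix

### Proof of Theorem 1

We first show that the law of the basepoint changes slowly with time. We then bound the time spent at poor ranks during a window, and combine the two estimates.

*Step 1: a coupling.* Put $v_0=w_0$ and fix $i\ge0$. Start a second search at time $i$ from $v_i$, and let it use the same later trial points and uniform variables as the first. At time $n+i$, its basepoint has the law of $w_n$.

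Suppose that, for some $j>i$, the value $Q(v_j)$ is smaller than all of $Q(v_0),\dots,Q(v_{j-1})$ and $u_j\le c$. By (H2), both searches accept $v_j$, and they agree from then on. Under (H1), these record events are independent with probabilities $1/(j+1)$, by Rényi's theorem [15]. They are also independent of the $u_j$. Hence, for every $t$,

$$|P\{r_n>t\}-P\{r_{n+i}>t\}|\le\prod_{j=i+1}^{n+i}\Bigl(1-\frac c{j+1}\Bigr)\le\Bigl(\frac{i+2}{n+i+2}\Bigr)^c.\tag{A1}$$

*Step 2: a window.* For $k\ge1$, put
$$g=\sum_{j=n}^{n+k-1}f_j,\qquad N(t)=\int_{\{r>t\}}g\,d\gamma\le k.$$
Sum (4) over the window and use (H2). This gives

$$G(w)g(w)\ge cN(r(w))-f_{n+k}(w).\tag{A2}$$

Let $\phi(t)=e^{-cI(t)}$ and $0<s<t\le1$. Both $N$ and $\phi$ are absolutely continuous on $[s,1]$, because $r$ is uniform and both $g$ and $1/G$ are bounded on $\{r\ge s\}$. The product rule and (A2) give

$$\begin{aligned}N(s)\phi(s)-N(t)\phi(t)&=\int_{\{s<r\le t\}}\phi(r)\Bigl(g-\frac{cN(r)}G\Bigr)d\gamma\\&\ge-\int_{\{s<r\le t\}}\frac{\phi(r)}{cr}f_{n+k}\,d\gamma\ \ge-\frac{\phi(s)}{cs}.\end{aligned}$$

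The last inequality holds because $\phi(r)/r$ is nonincreasing by (3), and $f_{n+k}$ integrates to one. Therefore

$$N(t)\le\Bigl(k+\frac1{cs}\Bigr)e^{-c(I(s)-I(t))}.\tag{A3}$$

*Step 3: the two tails.* The event $I(r_n)<I(1/n)-x$ is empty unless $x<I(1/n)$. In that case, choose $t>1/n$ with $I(t)=I(1/n)-x$, so that the event is $\{r_n>t\}$.

By (3), $x<c^{-1}\log n$, and so $ne^{-cx/2}\ge1$. Take $k=\lceil ne^{-cx/2}\rceil$, which satisfies $k+1\le3ne^{-cx/2}$. Average (A1) over $0\le i<k$ and apply (A3) with $s=1/n$:

$$P\{r_n>t\}\le\Bigl(\frac{k+1}n\Bigr)^c+\frac{N(t)}k\le3e^{-c^2x/2}+e^{-cx}+c^{-1}e^{-cx/2}.$$

If instead $I(r_n)>I(1/n)+x$, then $r_n<e^{-cx}/n$ by (3). By (1), this has probability at most $2e^{-cx}$. Adding the bounds and using $c\le1$ proves (6).

*Step 4: the criteria.* If $I(0)=\infty$, then (6) gives $I(r_n)\to\infty$ in probability, so $r_n\to0$ in probability. If $I(0)<\infty$, then (5) gives a $t>0$ with $P\{r_n\le t\}\le1/2$ for all $n$. This proves a).

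If (8) holds, there is a $\delta>0$ such that, for each integer $l\ge1$,
$$I(1/n)-I(\rho^l/n)\ge l\delta$$
for all large $n$. By (6),
$$\limsup_nP\{nr_n>\rho^l\}\le(7/c)e^{-c^2l\delta/2},$$
which proves tightness.

Conversely, tightness and (1) give a $K>1$ such that $P\{1/(Kn)<r_n\le K/n\}\ge1/2$ for all $n$. For small $t$, take $n=\lfloor1/(Kt)\rfloor$. Then $t\le1/(Kn)$ and $K/n\le2K^2t$. By (5), $I(t)-I(2K^2t)\ge1/2$, which is (8). ∎

### Proof of Theorem 2

Assume that the integral in (10) is finite. Fix $n$, and let $\nu$ be the sum of the laws of $q_0,\dots,q_{n-1}$. Define

$$N(y)=\nu((y,\infty)),\qquad A(y)=\int_{u>y}(y/u)^\theta dF(u),\qquad B(y)=\int_{x\le y}(x/y)^\theta\nu(dx).$$

During the first $n$ iterations, the expected number of moves from $(y,\infty)$ to $(0,y]$ is at least $cF(y)N(y)$, by (H2). The expected number of moves in the opposite direction is at most $\kappa cA(y)B(y)$, by (H4). The two kinds of move alternate, so

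$$c\,(FN-\kappa AB)(y)\le P\{q_n\le y\}-F(y)\le1.\tag{A4}$$

Put
$$\Phi(y)=\int\min\{x,y\}^\theta\nu(dx)=y^\theta(N+B).$$
The functions $\Phi$ and $L=F+A$ are locally Lipschitz on $(0,\infty)$. Almost everywhere, $\Phi'=\theta y^{\theta-1}N$ and $L'=\theta A/y$. Thus

$$(\Phi L^{-\kappa})'=\frac{\theta y^{\theta-1}}{L^{1+\kappa}}\bigl[FN-\kappa AB-(\kappa-1)AN\bigr]\le\frac{\theta y^{\theta-1}}{cL^{1+\kappa}}.\tag{A5}$$

Since $L$ is nondecreasing and at most one,
$$\Phi(y)L(y)^{-\kappa}\le ny^\theta L(y)^{-1-\kappa}\le n\theta\int_0^ys^{\theta-1}L(s)^{-1-\kappa}ds,$$
which tends to zero with $y$. Integrate (A5) from zero, use $y^\theta N(y)\le\Phi(y)$, and let $n\to\infty$. This gives (10). The last assertion follows from the Borel–Cantelli lemma. ∎

### Proof of the Corollary

By Remark 2, (H2) holds with $c$ depending only on $K$. Let $\bar\chi$ be an average of $\lambda$ independent copies of $\chi_w$. The exponential moment gives a constant $K_1=K_1(K)$ such that
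$$E\{e^{s(\bar\chi-1)}\}\le e^{K_1s^2/\lambda},\qquad|s|\le\lambda/K_1.$$
In particular, $P\{\bar\chi<1/2\}\le e^{-\lambda/(16K_1)}$.

Let $\theta\ge1$ and $\lambda\ge K_2\theta^2$, where $K_2=K_2(K)$ is sufficiently large. Then
$$E\{\bar\chi^\theta\}\le E\{e^{\theta(\bar\chi-1)}\}\le2,\qquad E\{\bar\chi^{-\theta};\bar\chi\ge1/2\}\le E\{e^{2\theta|\bar\chi-1|}\}\le3.$$
The arithmetic–geometric mean inequality and Jensen's inequality give
$$E\{\bar\chi^{-2\theta}\}\le\bigl(E\{\chi_w^{-2\theta/\lambda}\}\bigr)^\lambda\le K^{2K\theta}.$$
By the Cauchy–Schwarz inequality,
$$E\{\bar\chi^{-\theta};\bar\chi<1/2\}\le K^{K\theta}e^{-\lambda/(32K_1)}\le1.$$

Markov's inequality, applied to the ratio of the two independent averages, now gives $a(w,v)\le8(Q(w)/Q(v))^\theta$. So (H4) holds with $\kappa=8/c$, which does not depend on $\theta$. Choose $\theta=1+(1+\kappa)h$. Since $L(y)\ge by^h$ near zero, the integral in (10) converges. ∎

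### Proof of Theorem 3

Rescale so that $Q\le1$. The values $q_j$ form a Markov chain, in which a trial value $u$ replaces $x$ with probability $x/(x+u)$. We compare it with the independence Metropolis chain [16], whose acceptance probability is $\min\{1,x/u\}$. This kind of comparison goes back to Peskun [17]. Let $T,T_0$ be the two transition operators, and let $S,S_0$ be the corresponding values of $\sum_jE\{q_j\}$.

*Comparison.* Both operators are self-adjoint contractions on $L^2(\pi)$, where $\pi(dx)=dF(x)/x$. Their Dirichlet forms have kernels $1/(x+u)$ and $1/\max\{x,u\}$ with respect to $dF(x)\,dF(u)$. Therefore, for $0<z<1$,
$$\tfrac12(1-zT_0)\le1-zT\le1-zT_0$$
as positive operators. The function $f(x)=x$ belongs to $L^2(\pi)$, and $\langle f,T^jf\rangle=E\{q_j\}$. Invert the inequalities, evaluate the quadratic forms at $f$, and let $z\uparrow1$. This yields $S_0\le S\le2S_0$.

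*The Metropolis chain.* This chain satisfies (H2) and (H4) with $c=\kappa=\theta=1$, and the first inequality in (A4) is an equality. Hence (A5) reads
$$(\Phi/L)'=\bigl(P\{q_n\le y\}-F(y)\bigr)/L^2,$$
with $L(1)=1$ and $\Phi(1)=\sum_{j<n}E\{q_j\}$.

If $\int_0^1L^{-2}<\infty$, the proof of Theorem 2 gives $S_0<\infty$. Conversely, if $S_0<\infty$, then $P\{q_n\le y\}\to1$ for each $y>0$. Integrating over $[\delta,1]$ and letting $n\to\infty$ gives $S_0\ge\int_\delta^1(1-F)L^{-2}$. Since $F(0+)=0$, it follows that $\int_0^1L^{-2}<\infty$. Thus $S$ is finite exactly when this integral is finite.

*The original chain.* If $S<\infty$, then $q_j\to0$ with probability one. Suppose that $S=\infty$. When $u_{j+1}\le q_j/2$, the trial point is accepted whatever its value, so the chain restarts from its initial law. The number of restarts is therefore either geometric with finite mean or infinite with probability one. Its mean is $S/2$, so it is infinite. The values at the restarts are independent with law $F$, which rules out $q_j\to0$. ∎

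### Proof of Theorem 4

Condition (H2) holds with $c=P\{R\ge1\}$. Choose $0<\delta<h/2$ with $M(h+2\delta)<\infty$. Potter's bounds [18, Theorem 1.5.6], together with $F\le1$, give

$$F(xt)\le CF(x)\max\{t^{h-\delta},t^{h+\delta}\}\tag{A6}$$

for all small $x$ and all $t>0$. Write $G(x)$ for the value of $G$ at a point where $Q=x$. Dominated convergence gives, as in Breiman's lemma [19],
$$G(x)=E\{F(xR)\}\sim M(h)F(x)\qquad(x\to0).$$
The noise-free rate follows from Theorem 1.

Let $J_x$ have the law of $q_{j+1}/x$, given that $q_j=x$ and that a replacement occurs. Then

$$P\{J_x\le t\}=\frac{E\{F(x\min\{t,R\})\}}{G(x)}\longrightarrow\frac{E\{\min\{t,R\}^h\}}{M(h)}.\tag{A7}$$

The limit is the law of $J=\tilde RV^{1/h}$. Here $V$ is uniform, and $\tilde R$ is independent of $V$, with the law of $R$ weighted by $R^h/M(h)$. Consequently
$$E\{\log J\}=(\omega-1)/h.$$

By (A6), $P\{J_x\le t\}\le Ct^{h-\delta}$ for $t\le1$. For $t\ge1$,
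$$P\{J_x>t\}\le CE\{R^{h+\delta};R>t\}\le C't^{-\delta}.$$
So $\log J_x$ has exponential tails, uniformly for small $x$, and $E\{J_x^s\}\to E\{J^s\}$ for $|s|<\delta$.

*Case 1: $\omega<1$.* There are $s>0$ and $x_0>0$ with $E\{J_x^s\}\le1$ for $x\le x_0$. Then $\min\{q_j,x_0\}^s$ is a bounded supermartingale, and it converges with probability one. Its limit is zero because $q_j\to0$ in probability.

*Case 2: $\omega>1$.* There are $s<0$ and $x_0>0$ with $E\{J_x^s\}\le1$ for $x\le x_0$. Start $q_j^s$ at any fixed time, and stop it when $q_j$ first exceeds $x_0$. Conditionally on its starting value, this is a nonnegative supermartingale, so it has a finite limit. On the event $q_j\to0$, one of these countably many processes is never stopped and tends to infinity. That event therefore has probability zero.

*Case 3: $\omega=1$ and $F(y)=by^h$ on $[0,y_0]$.* We use a Lyapunov function of Lamperti's type [20]. For every $t>0$,
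$$\bigl|F(x\min\{t,R\})-bx^h\min\{t,R\}^h\bigr|\le C(xR)^h\,1\{R>y_0/x\}.$$
The right side has expectation $O(x^{h+\delta})$, so the error in (A7) is $O(x^\delta)$, uniformly in $t$. Put $\ell=\log(1/x)$ and $Z=-\log J_x$. The uniform exponential tails give
$$E\{Z\}=O(\ell x^\delta),\qquad E\{Z^2\}\to\tau^2>0,\qquad E|Z|^3=O(1).$$
Apply Taylor's formula on $|Z|\le\ell/2$ and the tail bound elsewhere. This gives
$$E\sqrt{(\ell+Z)^+}-\sqrt\ell=-\frac{\tau^2+o(1)}{8\ell^{3/2}},$$
which is negative for small $x$. The argument of Case 2 now applies with $\sqrt{\log^+(1/q_j)}$ in place of $q_j^s$. ∎

### Proof of Theorem 5

Remove the null set $\{w^\circ\}$, and put $h=m/2$ and $p=\lambda/2$. Then $F$ is continuous, $F(y)=by^h$ for small $y$, and $F(y)\asymp\min\{1,y^h\}$ for all $y>0$. In particular, $n^{2/m}q_n$ is tight exactly when $nr_n$ is.

Each measurement is $Q(w)$ times a chi-square variable with one degree of freedom. Thus (H5) holds, and $R$ has density proportional to $t^{p-1}(1+t)^{-2p}$. As $x\to0$,

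$$G(x)\asymp E\{\min\{1,xR\}^h\}\asymp\begin{cases}x^p,&\lambda<m,\\x^h\log(1/x),&\lambda=m,\\x^h,&\lambda>m.\end{cases}$$

The integral in (7) is therefore infinite exactly when $\lambda\ge m$. For $\lambda=m$ and any fixed $\rho>1$, we have $I(t)-I(\rho t)=O(1/\log(1/t))$, so (8) fails. For $\lambda>m$, the ratio $G/r$ is bounded. This proves a) and b).

For c), suppose first that $\lambda\le m$. Then
$$P\{J_x\le t\}\le F(xt)/G(x)\le\epsilon_xt^h\qquad(t>0),$$
where $\epsilon_x\to0$ as $x\to0$. It follows that
$$E\{J_x^{-h/2}\}\le\int_0^\infty\min\{1,\epsilon_xu^{-2}\}\,du=2\sqrt{\epsilon_x}.$$
The argument of Case 2 above shows that convergence has probability zero.

For $\lambda>m$, Theorem 4 applies with $M(s)=\Gamma(p+s)\Gamma(p-s)/\Gamma(p)^2$. Let $\psi=\Gamma'/\Gamma$. Since $2h=m$ is an integer and $\psi(z+1)=\psi(z)+1/z$,

$$\omega=h[\psi(p+h)-\psi(p-h)]=\sum_{i=0}^{m-1}\frac m{\lambda-m+2i}.$$

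The denominators are symmetric about $\mu=\lambda-1$ and lie within $m-1$ of it. Convexity gives the lower bound below, and pairing opposite terms gives the upper bound:

$$\frac{m^2}\mu\le\omega\le\frac{m^2}{\mu-(m-1)^2/\mu}.$$

If $\lambda\le m^2+1$, then $\omega\ge1$. Since $F(y)=by^h$ near zero, convergence has probability zero. If $\lambda\ge m^2+2$, then $\mu\ge m^2+1$ and $(m-1)^2/\mu<1$. Hence $\omega<1$, and the search converges with probability one. ∎
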